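# A CONVERGENCE PROOF WITHOUT STOPPING TIMES FOR WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

WDR-MOO is a stochastic multi-gradient algorithm for Wasserstein distributionally robust multi-objective optimization. Under generalized ℓ-smoothness, it finds an ϵ-Pareto stationary point with high probability from $\mathcal O(\epsilon^{-4})$ samples. The existing proof introduces four stopping times and bounds a failure probability for each. We give a short, self-contained proof that uses none. We add the accumulated stationarity measure to a Lyapunov function and cap the sum at a constant. The capped sum grows in expectation by $\mathcal O(\eta^2)$ per iteration, where $\eta$ is the learning rate, and Markov's inequality gives the theorem. The algorithm and the parameter orders are unchanged. The proof also shows that bounded variance can replace the fourth-moment assumption, and that the regularization parameter need not tend to zero.

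## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model on several losses that may compete, as in multi-task learning (Sener & Koltun, 2018). The multiple-gradient descent algorithm (MGDA) of Désidéri (2012) moves along a convex combination of their gradients. Its stochastic versions can update the weights of this combination from two independent samples, which permits a constant batch size (Xiao et al., 2023; Chen et al., 2024).

To guard against distribution shifts, Yang et al. (2026) combined MOO with distributionally robust optimization (DRO) based on f-divergences. Anonymous (2026), called the *source paper* below, used the Wasserstein penalty of Sinha et al. (2018) instead and proposed WDR-MOO. Its Theorem 4.1 gives an $\mathcal O(\epsilon^{-4})$ sample complexity under the generalized ℓ-smoothness of Li et al. (2023).

Under this condition, a uniform descent inequality is available only for short steps taken from a sublevel set. The established remedy is to stop the process when either requirement fails. Li et al. (2023) use two stopping times for single-objective SGD. Zhang et al. (2025) extend the method to double-sampling MGDA with unbiased gradients, and Zhuo et al. (2026) use it for a clipped, variance-reduced variant. The source paper must also handle an inexact inner maximization. It uses four stopping times, a stopped descent lemma, and a union bound. Chen (2026) has a short analysis of stochastic MGDA without stopping times, but it assumes global smoothness and solves the weight subproblem exactly.

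Table 1: High-probability analyses under generalized smoothness. The row for the source paper follows the proof outline in its Section 4; its appendix was not available to us.

| Analysis | Algorithm | Noise moment | Localization |
|---|---|---|---|
| Li et al. (2023) | SGD | second | two stopping times |
| Zhang et al. (2025) | double-sampling MGDA | second | stopped process |
| Zhuo et al. (2026) | ClipVR-MGDA | second | stopped process |
| Anonymous (2026) | WDR-MOO | fourth | four stopping times |
| This paper | WDR-MOO | second | cap on the potential |

This comparison suggests a question:

*Can the guarantee for WDR-MOO be derived from a single inequality that holds at every iteration, wherever the iterate lies?*

We show that it can. Once a nonnegative potential is capped at a level $F$, an event of probability $p$ adds at most $Fp$ to its expectation. A sample gradient larger than a constant times $1/\eta$ has probability $\mathcal O(\eta^2)$, so it costs no more than the usual second-order error of a stochastic gradient step. For every other sample, the step is short and the inner error is small. Our contributions are as follows:

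- We prove Theorem 4.1 of the source paper from one capped descent inequality. We use no lemma of that paper and no earlier convergence theorem. The regularity of the robust objectives is derived from the assumptions on the sample losses.
- The same proof needs only bounded variance and allows any bounded regularization parameter $\rho\ge0$.

Several ingredients are borrowed. Lemma A.1 is the standard Danskin-type argument, as in Sinha et al. (2018). The second half of Lemma A.2 follows Li et al. (2023, Proposition 3.2 and Lemma 3.5), who also use a level of order $1/\delta$ and a noise threshold of order $1/\eta$. Comparing the weights with a fixed vector is the online gradient argument of Zinkevich (2003), used for MGDA by Chen et al. (2024) and Zhang et al. (2025). Finite-horizon probability bounds from a small drift go back to Kushner (1967), and capping a supermartingale is classical. What we add is the use of one cap to absorb exits from the sublevel set, long steps, and uncontrolled inner errors, and to bound the stationarity measure as well.

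## 2 PRELIMINARIES

We use the Euclidean norm for vectors and the Frobenius norm for matrices, and write $a\wedge b=\min\{a,b\}$.

### 2.1 MULTI-OBJECTIVE OPTIMIZATION

For objectives $H=[H_1,\dots,H_m]$ on $\mathbb R^d$, let $\nabla H(x)$ be the matrix with columns $\nabla H_i(x)$. Let $\Delta^m$ be the probability simplex and $\bar\lambda=(1/m,\dots,1/m)$ its center.

**Definition 2.1 (ϵ-Pareto stationarity).** *A point $x$ is ϵ-Pareto stationary if $\min_{\lambda\in\Delta^m}\|\nabla H(x)\lambda\|\le\epsilon$.*

### 2.2 MULTI-GRADIENT DESCENT ALGORITHM

Regularized MGDA moves along $-\nabla H(x)\lambda$, where $\lambda$ solves

$$\min_{\lambda\in\Delta^m}\ \tfrac12\|\nabla H(x)\lambda\|^2+\tfrac\rho2\|\lambda\|^2. \tag{2.1}$$

Double-sampling methods take one projected stochastic gradient step on (2.1) per iteration. The Euclidean projection $\Pi_{\Delta^m}$ is nonexpansive.

### 2.3 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

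Let $f_i:\mathbb R^d\times\mathbb R^n\to\mathbb R$ be a differentiable loss, $\mathbb P_i$ a distribution on $\mathbb R^n$, and $\gamma>0$ a penalty parameter. For the quadratic transport cost, the robust objective $H_i$ in dual form is given by

$$h_i(x,w',w)=f_i(x,w')-\tfrac\gamma2\|w'-w\|^2,\qquad h_i^*(x,w)=\max_{w'}h_i(x,w',w),\qquad H_i(x)=\mathbb E_{w\sim\mathbb P_i}[h_i^*(x,w)]. \tag{2.2}$$

Throughout, each $H_i$ is finite and $H_i^*:=\inf_xH_i(x)>-\infty$. The source paper leaves this lower bound implicit and uses it through the objective gap in its Eq. (4.8). It cannot simply be dropped: for $m=d=1$, the loss $f(x,w)=x$ satisfies Assumptions 1–4 below and has $\nabla H\equiv1$.

## 3 WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION ALGORITHM

We recall the algorithm, writing $\lambda_t$ for the weight available at the start of iteration $t$.

**Algorithm 1** WDR-MOO (Anonymous, 2026)

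Start from $x_0\in\mathbb R^d$ and $\lambda_0\in\Delta^m$. For $t=0,\dots,T-1$:

1. For $i\le m$ and $j\in\{1,2,3\}$, draw fresh samples $w_{t,i,j}\sim\mathbb P_i$. The three groups indexed by $j$ are independent.
2. From $w'=w_{t,i,j}$, take $K$ steps $w'\leftarrow w'+\alpha\nabla_{w'}h_i(x_t,w',w_{t,i,j})$, ending at $w^K_{t,i,j}$.
3. Let $Y_{t,j}$ be the matrix with columns $y_{t,i,j}=\nabla_xf_i(x_t,w^K_{t,i,j})$.
4. Update

$$\lambda_{t+1}=\Pi_{\Delta^m}\big[\lambda_t-\beta(Y_{t,2}^\top Y_{t,3}\lambda_t+\rho\lambda_t)\big],\qquad x_{t+1}=x_t-\eta Y_{t,1}\hat\lambda_t. \tag{3.1}$$

The pseudocode of the source paper takes $\hat\lambda_t=\lambda_{t+1}$, whereas its Eqs. (3.10)–(3.11) take $\hat\lambda_t=\lambda_t$. Our proof covers both.

## 4 CONVERGENCE ANALYSIS

We state the assumptions and the theorem, and then outline the argument. The complete proof is in Appendix A. Each assumption applies to every $i\le m$.

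**Assumption 1 (Generalized Smoothness).** *Let $\ell(u)=L_0+L_1u^v$ with $L_0,L_1>0$ and $0\le v<2$, and let $G>0$. For every $z_0=(x,w)$, the map $\nabla_xf_i$ is Lipschitz with constant $\ell(\|\nabla_xf_i(z_0)\|+G)$ on the ball of radius $G/\ell(\|\nabla_xf_i(z_0)\|+G)$ about $z_0$. The map $\nabla_wf_i$ is globally $L_w$-Lipschitz in $(x,w)$.*

**Assumption 2 (Strong Concavity).** *We have $\mu_h:=\gamma-L_w>0$, so $h_i$ is $\mu_h$-strongly concave in $w'$.*

The inner problem therefore has a unique maximizer, which we denote by $w_i^*(x,w)$.

**Assumption 3 (Bounded Variance).** *For every $x$, $\ \mathbb E_{w\sim\mathbb P_i}\|\nabla_xh_i^*(x,w)-\nabla H_i(x)\|^2\le\sigma^2$.*

The source paper bounds the fourth moment by $\sigma^4$, which implies Assumption 3. Its other three assumptions are the ones stated here.

**Assumption 4 (Bounded Inner Initialization Gap).** *There is $C_h>0$ such that every sample $w=w_{t,i,j}$ satisfies $\frac2{\mu_h}\big[h_i^*(x_t,w)-h_i(x_t,w,w)\big]\le C_h$.*

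Fix any ratio $\theta>0$ between the outer learning rates, any bound $\bar\rho\ge0$ on the regularization, and any $0<\alpha<2/(\gamma+L_w)$. Then $q:=|1-\alpha\gamma|+\alpha L_w<1$. Define the nonnegative potential

$$V(x,\lambda)=\frac1m\sum_{i=1}^m\big(H_i(x)-H_i^*\big)+\frac\theta2\|\lambda-\bar\lambda\|^2, \tag{4.1}$$

and write $V_t=V(x_t,\lambda_t)$ and $Q_t=\nabla H(x_t)$.

**Theorem 4.1.** *Let Assumptions 1–4 hold, let $0<\delta<1$, and put $F=(V_0+1)/\delta$. There is $c>0$ such that the following holds for every $\epsilon>0$. If*

$$0<\eta\le c\,(\epsilon^2\wedge1),\quad \beta=\frac\eta\theta,\quad 0\le\rho\le\bar\rho,\quad K\ge\frac1{1-q}\log\frac{\sqrt{C_h}}{\eta^3},\quad T=\Big\lceil\frac F{\eta\epsilon^2}\Big\rceil, \tag{4.2}$$

*then, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=0}^{T-1}\min_{\lambda\in\Delta^m}\|\nabla H(x_t)\lambda\|^2\ \le\ \frac1T\sum_{t=0}^{T-1}\|Q_t\lambda_t\|^2\ \le\ \epsilon^2. \tag{4.3}$$

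Take the largest permitted $\eta$, the smallest permitted $K$, and $\rho=\mathcal O(\epsilon^2)$. Then $\eta,\beta=\Theta(\epsilon^2)$, $K=\Theta(\log(1/\epsilon))$, and $T=\Theta(\epsilon^{-4})$, and the algorithm draws $3mT=\mathcal O(\epsilon^{-4})$ samples. This gives Theorem 4.1 of the source paper, whose bound is $2\epsilon^2$. As there, the orders are in $\epsilon$, with $\delta$ and the problem data fixed.

**Proof sketch.** First, the gradients of the $H_i$ are bounded on $\{V<F\}$, and a quadratic upper bound holds for steps up to a fixed length $r$.

Second, we compare one iteration with a copy in which every sample whose exact gradient exceeds $r/(2\eta)$ contributes zero. The copy obeys the usual descent calculation, and it differs from the true iteration with probability $\mathcal O(\eta^2)$. Writing $\mathbb E_t$ for expectation given the samples drawn before iteration $t$, we obtain

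$$\mathbb E_t[V_{t+1}\wedge F]\le V_t-\eta\|Q_t\lambda_t\|^2+C\eta^2\qquad\text{whenever }V_t<F. \tag{4.4}$$

Finally, the capped sum $\big(V_t+\eta\sum_{s<t}\|Q_s\lambda_s\|^2\big)\wedge F$ has drift at most $C\eta^2$ at every iteration. Below the cap this follows from (4.4), and at the cap it cannot increase. Markov's inequality at time $T$ gives (4.3).

## 5 CONCLUSION

The high-probability guarantee for WDR-MOO follows from one drift inequality for a capped potential. The cap replaces the four stopping times, the stopped descent lemma, and the separate estimates of their failure probabilities. Neither a fourth moment nor a vanishing regularization parameter is needed. We have not tried to optimize the dependence of the constants on $m$ and $\delta$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A DETAILED PROOFS

Assumptions 1–4 are in force. Put $g_i(x,w)=\nabla_xf_i(x,w_i^*(x,w))$ and $\kappa=\gamma/\mu_h$.

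### A.1 REGULARITY OF THE ROBUST OBJECTIVES

This subsection concerns one objective, so we drop the index $i$.

**Lemma A.1.** *The map $x\mapsto(x,w^*(x,w))$ is $\kappa$-Lipschitz, and $\nabla_xh^*=g$. Each inner loop of Algorithm 1 ends within $\sqrt{C_h}\,q^K$ of its maximizer.*

*Proof.* Fix $w$, and let $z=(x,w^*(x))$ and $z'=(x',w^*(x'))$. The optimality condition $\gamma(w^*(x)-w)=\nabla_wf(z)$ gives $\|w^*(x)-w^*(x')\|\le(L_w/\gamma)\|z-z'\|$. Thus $\|z-z'\|\le\|x-x'\|+(L_w/\gamma)\|z-z'\|$, which is the Lipschitz bound.

The difference $h^*(x',w)-h^*(x,w)$ lies between the values of $f(x',\cdot)-f(x,\cdot)$ at $w^*(x)$ and at $w^*(x')$. By continuity of $\nabla_xf$ and $w^*$, both values are $\langle g(x,w),x'-x\rangle+o(\|x'-x\|)$. Hence $\nabla_xh^*=g$.

The ascent map $w'\mapsto(1-\alpha\gamma)w'+\alpha\gamma w+\alpha\nabla_wf(x,w')$ is $q$-Lipschitz and fixes $w^*$. By strong concavity and Assumption 4, each inner loop starts within $\sqrt{C_h}$ of $w^*$. ∎

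As a pointwise limit of the ascent iterates, $w^*$ is measurable in $(x,w)$, and so is $g$.

**Lemma A.2.** *We have $\nabla H(x)=\mathbb E_w[g(x,w)]$. For each $B>0$ there are $M,L,r>0$ such that $H(x)-H^*\le B$ implies $\|\nabla H(x)\|\le M$ and*

$$H(x+s)\le H(x)+\langle\nabla H(x),s\rangle+\tfrac L2\|s\|^2\qquad\text{for all }\|s\|\le r. \tag{A.1}$$

*Proof.* Let $\bar g(x)=\mathbb E_w[g(x,w)]$. The mean minimizes the mean squared deviation, so $\mathbb E\|g(x,w)-\bar g(x)\|^2\le\sigma^2$. It follows that $\bar g$ is locally bounded. Indeed, if $x^k\to x$ and $\|\bar g(x^k)\|\to\infty$, then $\|g(x^k,w)-\bar g(x^k)\|\to\infty$ for every $w$, because $g(\cdot,w)$ is continuous. By Fatou's lemma, this contradicts the variance bound.

By Assumption 1 and Lemma A.1, $g(\cdot,w)$ is Lipschitz near each point $x$ with constant $\kappa\ell(\|g(x,w)\|+G)$. Integrating along a segment gives

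$$\|g(x+s,w)-g(x,w)\|\le\kappa\|s\|\int_0^1\ell\big(\|g(x+as,w)\|+G\big)\,da.$$

Since $v\le2$, the inequalities of Jensen and Minkowski give $\mathbb E\,\ell(\|g\|+G)\le\ell(\|\bar g\|+\sigma+G)$ at each point. Therefore

$$\|\bar g(x+s)-\bar g(x)\|\le\kappa\|s\|\;\ell\Big(\sup_{0\le a\le1}\|\bar g(x+as)\|+\sigma+G\Big). \tag{A.2}$$

In particular, $\bar g$ is continuous. As $\mathbb E\|g\|$ is locally bounded, Fubini's theorem gives $H(x+s)-H(x)=\int_0^1\langle\bar g(x+as),s\rangle\,da$. Hence $\nabla H=\bar g$.

Now let $u>0$ satisfy $u\ge\|\nabla H(x)\|$, and put $L(u)=\kappa\ell(2u+\sigma+G)$. If $x+s$ is the first point on a ray from $x$ at which $\|\nabla H\|=2u$, then (A.2) gives $u\le L(u)\|s\|$. So $\|\nabla H\|\le2u$ on the ball of radius $u/L(u)$ about $x$. By (A.2), $\nabla H$ is $L(u)$-Lipschitz on this ball, and (A.1) holds with $L=L(u)$ and $r=u/L(u)$.

If $\nabla H(x)\ne0$, take $u=\|\nabla H(x)\|$ and $s=-\nabla H(x)/L(u)$. Since $H(x+s)\ge H^*$, we get $u^2\le2BL(u)$. Because $v<2$, this forces $u\le M$ for some $M>0$ that does not depend on $x$ or $i$. Applying the previous paragraph with $u=M$ supplies $L$ and $r$. ∎

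### A.2 THE CAPPED DESCENT INEQUALITY

**Lemma A.3.** *For each $F>0$ there are $\eta_0\in(0,1]$ and $C>0$ such that (4.4) holds for all $t$, provided that $0<\eta\le\eta_0$, $\beta=\eta/\theta$, $0\le\rho\le\bar\rho$, and $\sqrt{C_h}\,q^K\le\eta^3$.*

*Proof.* Take $M,L,r$ from Lemma A.2 with $B=mF$, and set

$$A=\ell(r+G),\qquad\eta_0=\min\{1,\ G/A,\ r/(2A)\}.$$

Condition on the past, suppose that $V_t<F$, and drop the index $t$ from $x,\lambda,Q$ and $\mathbb E$. Every gap $H_i(x)-H_i^*$ is at most $mF$, so Lemma A.2 applies to every objective. The constants in $\mathcal O(\cdot)$ below depend only on $m,M,L,r,A,G,\sigma,\theta,\bar\rho$.

*Step 1: remove the large samples.* For a sample $w=w_{t,i,j}$, let $g=g_i(x,w)$ be its exact gradient and $y=y_{t,i,j}$ its computed gradient. Call the sample *large* if $\|g\|>r/(2\eta)$. Put $\tilde y=0$ if it is large, and $\tilde y=y$ otherwise. Since $\mathbb E\|g\|^2\le M^2+\sigma^2$, the event $\mathcal E$ that one of the $3m$ samples is large satisfies

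$$\mathbb P(\mathcal E)\le12m(M^2+\sigma^2)\,\eta^2/r^2. \tag{A.3}$$

If the sample is not large, then $\ell(\|g\|+G)\le\ell((r+G)/\eta)\le A/\eta^2$. The ball of Assumption 1 about $(x,w_i^*(x,w))$ then has radius at least $G\eta^2/A\ge\eta^3$. By Lemma A.1 the inner error is at most $\eta^3$, so $\|y-g\|\le A\eta$. Thus every sample, large or not, satisfies

$$\eta\|\tilde y\|\le r,\qquad\|\tilde y\|\le\|g\|+G,\qquad\|\tilde y-g\|\le A\eta+\frac{2\eta}r\|g\|^2.$$

Each $\tilde y$ depends only on its own sample. The matrices $\tilde Y_1,\tilde Y_2,\tilde Y_3$ with these columns are therefore independent, and

$$\mathbb E\tilde Y_j=Q+\mathcal O(\eta),\qquad\mathbb E\|\tilde Y_j\|^2=\mathcal O(1). \tag{A.4}$$

*Step 2: descent without the large samples.* Apply (3.1) once with $\tilde Y_j$ in place of $Y_{t,j}$:

$$D=\tilde Y_2^\top\tilde Y_3\lambda+\rho\lambda,\qquad\tilde\lambda=\Pi_{\Delta^m}[\lambda-\beta D],\qquad U=\tilde Y_1\hat\lambda,\qquad\tilde x=x-\eta U.$$

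Here $\hat\lambda$ is $\lambda$ or $\tilde\lambda$, according to the version of the algorithm. By independence and (A.4),

$$\mathbb ED=Q^\top Q\lambda+\rho\lambda+\mathcal O(\eta),\qquad\mathbb E\|D\|^2\le2\,\mathbb E\|\tilde Y_2\|^2\,\mathbb E\|\tilde Y_3\|^2+2\bar\rho^2=\mathcal O(1).$$

In both versions, $\hat\lambda\in\Delta^m$ is independent of $\tilde Y_1$ and $\|\hat\lambda-\lambda\|\le\beta\|D\|$. Hence

$$\mathbb EU=Q\lambda+\mathcal O(\eta),\qquad\mathbb E\|U\|^2=\mathcal O(1).$$

Also $\eta\|U\|\le r$, because $U$ is a convex combination of columns $\tilde y$. Average (A.1) over the objectives, and use $\|\tilde\lambda-\bar\lambda\|\le\|\lambda-\bar\lambda-\beta D\|$ with $\theta\beta=\eta$:

$$V(\tilde x,\tilde\lambda)\le V_t-\eta\langle Q\bar\lambda,U\rangle-\eta\langle\lambda-\bar\lambda,D\rangle+\frac{\eta^2}2\Big(L\|U\|^2+\frac{\|D\|^2}\theta\Big).$$

Take expectations. Since $\langle Q\bar\lambda,Q\lambda\rangle+\langle\lambda-\bar\lambda,Q^\top Q\lambda\rangle=\|Q\lambda\|^2$ and $\langle\lambda-\bar\lambda,\rho\lambda\rangle=\rho\|\lambda-\bar\lambda\|^2\ge0$, we get

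$$\mathbb E\,V(\tilde x,\tilde\lambda)\le V_t-\eta\|Q\lambda\|^2+\mathcal O(\eta^2). \tag{A.5}$$

*Step 3: apply the cap.* Outside $\mathcal E$ we have $(x_{t+1},\lambda_{t+1})=(\tilde x,\tilde\lambda)$. Since $V\ge0$, every outcome satisfies

$$V_{t+1}\wedge F\le V(\tilde x,\tilde\lambda)+F\,\mathbf 1_{\mathcal E}.$$

Taking expectations and using (A.3) and (A.5) proves (4.4). ∎

### A.3 PROOF OF THEOREM 4.1

Take $\eta_0$ and $C$ from Lemma A.3 with $F=(V_0+1)/\delta$, and set

$$c=\min\Big\{\eta_0,\ \frac1{C(F+1)}\Big\}.$$

None of these constants depends on $\epsilon$. The choices (4.2) give $\eta\le\eta_0$, $\ \sqrt{C_h}\,q^K\le\sqrt{C_h}\,e^{-(1-q)K}\le\eta^3$, and

$$CT\eta^2\le C\big(F\eta/\epsilon^2+\eta^2\big)\le Cc(F+1)\le1.$$

Define

$$S_t=\eta\sum_{s<t}\|Q_s\lambda_s\|^2,\qquad W_t=(S_t+V_t)\wedge F.$$

If $S_t+V_t\ge F$, then $W_{t+1}\le F=W_t$. Otherwise $V_t<F$. Since $S_{t+1}\ge0$ is determined before the samples of iteration $t$ are drawn, Lemma A.3 gives

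$$\mathbb E_tW_{t+1}\le S_{t+1}+\mathbb E_t[V_{t+1}\wedge F]\le S_t+V_t+C\eta^2=W_t+C\eta^2.$$

So $\mathbb E_tW_{t+1}\le W_t+C\eta^2$ in both cases, and $\mathbb EW_T\le V_0+CT\eta^2\le\delta F$. By Markov's inequality,

$$\mathbb P(S_T\ge F)\le\mathbb P(W_T\ge F)\le\delta.$$

With probability at least $1-\delta$, therefore,

$$\frac1T\sum_{t=0}^{T-1}\|Q_t\lambda_t\|^2=\frac{S_T}{\eta T}<\frac F{\eta T}\le\epsilon^2.$$

The first inequality in (4.3) holds because $\lambda_t\in\Delta^m$. ∎
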